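# Missing Values and the Necessity of Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be modeled for conditional inference when features are missing at random by an unknown mechanism. There are $C$ classes and $d$ features with $K$ values each, and the posterior may be built from any parameter space and any continuous loss. The least number of parameters with which $p(c\mid\mathbf x)$ can be learned consistently is exactly
$$\min\{CK^d-1,\;C(K+1)^d-K^d\}.$$
Beyond an explicit threshold on $d$, the first term is the minimum and only the generative posterior attains it, up to a learning rate for each class and the treatment of the class frequencies. Asking for less does not remove the cost: every smooth quantity that is not a function of the class frequencies requires at least $K^d-1$ parameters. Both statements hold for binary features when $d\ge2$, and in general when $d>K$. The proofs rest on a sharp threshold for when the class probabilities under all patterns of missing values determine the joint distribution.

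## 1 Introduction

Suppose that a class $c$ is to be predicted from a feature vector $\mathbf x$, and that some features are missing from the training records. How much of the joint distribution has to be modeled, and how must the model be fitted?

With complete data the margin of $\mathbf x$ need not be modeled correctly, or at all. Salojärvi, Puolamäki, Savia and Kaski [1] derived from axioms a *discriminative posterior*, in which the conditional likelihood replaces the likelihood. It is an early instance of updating beliefs by a loss function [2]. Their practical reason for keeping a joint model was that missing features can then be summed out. They worked this out for independently deleted features, appealing to the ignorability of the deletion mechanism.

For the ordinary likelihood, ignorability holds whenever values are missing at random, that is, whenever deletion depends only on what is observed [3]. Other methods usually estimate the mechanism and reweight [4, 5], or assume that it is known, as in recent work on logistic regression without a covariate model [6]. This leaves open whether some better loss could keep ignorability and still avoid modeling what is irrelevant to the task.

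We show that no such loss exists, and we determine exactly how much must be modeled to learn $p(c\mid\mathbf x)$. The cheapest solution models either the whole margin or the whole mechanism. When there are enough features the margin is cheaper, and the loss is then forced to be the generative log-likelihood.

Three lines of earlier work are closest. Gill, van der Laan and Robins [7] showed that missingness at random leaves the distribution of the records unrestricted. Robins and Ritov [8] showed that with continuous covariates, uniform consistency requires assumptions on the data or on the mechanism. Neither result determines the size of a consistent model or the form of its loss.

Second, the number of parameters needed to obtain a quantity by loss minimization is its *elicitation complexity* [9, 10]. We take from that literature the idea of bounding this number through flat subsets of level sets. To our knowledge it has not been determined for missing data.

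Third, the logarithmic score is classically characterized by assuming locality [11]. Here locality follows from ignorability.

Section 2 gives the definitions and Section 3 the main theorem. Section 4 determines what the discriminative posterior learns from incomplete records, and Section 5 gives examples. Full proofs are in the Appendix.

## 2 Aims and Definitions

The first claim below is Rubin's theorem [3]. The other two are made precise in Theorems 3.4 and 3.1.

**Claim (Well-known).** When values are missing at random, the standard posterior of a correct joint model is consistent without a model for the mechanism.

**Claim (New).** Essentially no other loss defined on all joint models has this property.

**Claim (New).** Given enough features, no posterior with fewer parameters than the full joint model learns $p(c\mid\mathbf x)$, whatever its parameters represent.

### 2.1 Setup

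There are $C\ge2$ classes and $d\ge2$ features, each taking $K\ge2$ values. The sample space is thus finite, as in the proofs of [1]. Let $X=\{1,\dots,K\}^d$.

A partly observed vector is a word in $\{1,\dots,K,*\}^d$. We identify it with its set of completions $A\subseteq X$, called a *cell*. Complete vectors are the one-point cells, and a *record* is a pair $(c,A)$. The numbers of complete vectors and of cells are
$$N=K^d,\qquad M=(K+1)^d .$$

A *law* is a strictly positive distribution $p(c,\mathbf x)$. We write $p_c(\mathbf x)=p(c,\mathbf x)$ and $p_c(A)=\sum_{\mathbf x\in A}p_c(\mathbf x)$. A *mechanism* consists of positive numbers $\pi_c(A)$ such that
$$\sum_{A\ni\mathbf x}\pi_c(A)=1\qquad\text{for all }c,\mathbf x. \tag{1}$$
It reports $(c,\mathbf x)$ as $(c,A)$ with probability $\pi_c(A)$ for every $\mathbf x\in A$. This is missingness at random. The records are i.i.d. with distribution
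$$F(c,A)=\pi_c(A)\,p_c(A).$$
A mechanism is *class-blind* if $\pi_c$ does not depend on $c$. The independent deletions of [1] are class-blind.

*Generic* means outside the zero set of some nonzero polynomial.

All our thresholds come from one sequence. For $m\ge1$, let $d_m$ be the least positive integer $e$ such that
$$m\,(K+1)^e\ \ge\ (m+1)K^e-1 .$$
Multiplying by $K+1$ shows that the inequality persists for larger $e$. Hence $d\ge d_m$ if and only if $m(M-N)\ge N-1$. Always $d_m\le K$. For binary features $d_m=1$, and $d_m\sim K\log(1+1/m)$ as $K\to\infty$.

### 2.2 Rules and Point Estimates

A *rule with $k$ parameters* consists of a set $\Theta\subseteq\mathbb R^k$ and a real loss $\ell(\theta;c,A)$. Its posterior has the product form
$$p(\theta\mid\text{data})\ \propto\ p(\theta)\prod_{i=1}^n e^{-\ell(\theta;\,c_i,A_i)} . \tag{2}$$
This is the form obtained from sequential, order-independent updating in [1, 2]. The parameters need not describe a probability model.

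Under standard conditions, (2) concentrates on the minimizers of the expected loss [12]
$$R_F(\theta)=\sum_{c,A}F(c,A)\,\ell(\theta;c,A).$$
We state consistency in terms of these minimizers.

### 2.3 Modeling the Margin versus Modeling the Mechanism

Two familiar rules learn $p(c\mid\mathbf x)$ under every mechanism.

The *generative rule* takes $\theta$ to be a law $q$ and uses the loss $-\log q_c(A)$. It has $CN-1$ parameters, and its unique minimizer is $p$.

The *selection rule*, in the spirit of [13], takes $\theta$ to be a mechanism $\pi'$ together with a conditional distribution $\eta$. Its loss is $-\log\pi'_c(A)$, plus $-\log\eta(c\mid\mathbf x)$ if $A=\{\mathbf x\}$. By (1) and Gibbs' inequality, its unique minimizer is
$$\pi'=\pi,\qquad \eta(c\mid\mathbf x)\propto\pi_c(\{\mathbf x\})\,p(c\mid\mathbf x),$$
which determines $p(c\mid\mathbf x)$. This rule ignores the margin and has $C(M-N)+(C-1)N=CM-N$ parameters.

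## 3 Axiomatic Derivation of the Generative Posterior

A *target* is a function $\psi(p)$ of the law.

**Theorem 3.1 (Generative posterior).** *Let a rule with $k$ parameters satisfy axioms 1–3 below for a target $\psi$.*

*(a) Let $d>d_1$, and let $\psi$ be real-valued and twice continuously differentiable. Suppose that at some law the function $\mathbf x\mapsto\partial\psi/\partial p(c,\mathbf x)$ is nonconstant for $m$ of the classes. Then $k\ge m(N-1)$.*

*(b) If $\psi$ is the conditional distribution $p(c\mid\mathbf x)$, then*
$$k\ \ge\ \min\{CN-1,\ CM-N\},$$
*and this bound is attained. It equals $CN-1$ exactly when $d\ge d_C$.*

*(c) Let $\psi$ be the conditional distribution, $d>d_C$, and $k=CN-1$. Then there is a continuous injective map $\vartheta$ from laws to $\Theta$ such that the minimizer is $\vartheta(p)$ under every mechanism, and*
$$\ell(\vartheta(q);c,A)=s(\bar q,c)-b_c\log q(A\mid c)+\kappa(c,A). \tag{3}$$
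*Here $\bar q$ is the vector of class frequencies, $s$ is a strictly proper scoring rule, $b_c>0$, and $\kappa$ does not depend on $q$.*

The axioms are the following.

1. The loss is continuous in $\theta$, and the same loss is used whatever the mechanism.
2. For every law and mechanism, $R_F$ has a unique minimizer $\theta(F)$, which depends continuously on $F$.
3. The value $\psi(p)$ is determined by $\theta(F)$.

The first axiom says that the mechanism is unknown, although the rule may spend parameters on estimating it. The second says that the posterior has a stable point limit. The third is consistency, with no restriction on how the target is recovered from the limit. The loss need not be differentiable or convex.

In (3), the term $\kappa$ cancels from the posterior. The remaining freedom is a learning rate for each class and a score for the class frequencies, which are always observed. Taking $b_c=1$ and the logarithmic score gives the standard posterior.

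**Proof.** We outline the argument here and give the details in the Appendix. The first step is topological.

**Proposition 3.2.** *Under axioms 1 and 2, every nonempty level set $\{F:\theta(F)=\theta_0\}$ is convex and has codimension at most $k$.*

By axiom 3 the target is constant on these flat sets. Since $F=\pi p$ is bilinear, it is hard to change both $p$ and $\pi$ inside a flat set while keeping the target fixed. To measure this, let $E_c$ and $\operatorname{Cov}_c$ refer to the distribution of $\mathbf x$ in class $c$, and put
$$Q^c_A(u,v)=p_c(A)\operatorname{Cov}_c(u,v\mid A),\qquad (I_cv)(\mathbf x)=\sum_{A\ni\mathbf x}\pi_c(A)\,E_c[v\mid A].$$
The operator $I_c$ is the usual information operator of missing-data theory [4].

**Proposition 3.3.** *Let $\Gamma\ni F$ be a convex set of record distributions of codimension at most $k$. Let $U$ be the space of relative changes $u_c=\dot p_c/p_c$ produced at $F$ by the directions of $\Gamma$. Let $Y$ be the span of the vectors*
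$$\big(Q^c_A(u_c,\,I_c^{-1}g_c)\big)_{c,\ |A|>1},$$
*where $u\in U$ and $g$ is the gradient at $p$ of any twice continuously differentiable target that is constant on $\Gamma$. Then*
$$k\ \ge\ CN-1-\dim U+\dim Y. \tag{4}$$

Leaving $\dim U$ directions of the law unmodeled therefore obliges the rule to model $\dim Y$ directions of the mechanism. Theorem 4.1 below supplies the bounds on $\dim Y$ that give (a) and (b).

For (c) we show that generically $\dim Y>\dim U$ unless $U=0$. A minimal rule is thus a loss on laws in disguise, and the next theorem identifies that loss. $\square$

Call a loss $\ell(q;c,A)$, defined for all laws $q$, *ignorable* if $q=p$ minimizes its expectation for every law $p$ and every mechanism.

**Theorem 3.4 (Converse of Rubin's theorem).** *For all $d\ge2$ and $K\ge2$, a continuous loss is ignorable if and only if it equals the right side of (3) with $b_c\ge0$ and $s$ proper.*

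Consider a loss that scores complete records by the conditional likelihood, the Brier score of the joint law, or an unequal blend of conditional and marginal log-likelihoods. Theorem 3.4 shows that no way of scoring the incomplete records makes it ignorable.

The fifth axiom of [1] concerns incorrect model families. It requires the posterior to order models by their conditional Kullback–Leibler divergence $K_{COND}$ from the truth, ties included. Even one such comparison is expensive, and it remains so when the mechanism cannot see the class.

**Corollary 3.5.** *Let $d>d_1$. Let $q_1,q_2$ be positive conditional models such that the matrix $\log\frac{q_1(c\mid\mathbf x)}{q_2(c\mid\mathbf x)}$ has rank at least two. Take as target the sign, in $\{-,0,+\}$, of $K_{COND}(q_2)-K_{COND}(q_1)$. A rule satisfying axioms 1–3 for all class-blind mechanisms has at least $N-1$ parameters.*

With complete data, one parameter suffices for this target. The corollary also shows that no posterior (2) over a family containing $q_1,q_2$ satisfies the fifth axiom of [1] under all class-blind mechanisms. Otherwise the mean of $\ell(q_2;\cdot)-\ell(q_1;\cdot)$ would determine the sign, and squared loss learns a mean with one parameter.

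The lower bounds in (a) and (b) also hold when $\theta(F)$ is the unique root of $k$ estimating equations $\sum_{c,A}F(c,A)\,e(\theta;c,A)=0$. Its level sets are then cut out by $k$ linear conditions, so the conclusion of Proposition 3.2 is immediate. This covers weighting and doubly robust estimators defined by such equations, with their nuisance parameters counted.

## 4 What the Discriminative Posterior Learns

The posterior of [1] uses the loss $-\log q(c\mid A)$. Under a class-blind mechanism its expectation is, up to a constant,
$$\sum_A\pi(A)\,p(A)\;\mathrm{KL}\big(p(\cdot\mid A)\,\|\,q(\cdot\mid A)\big).$$
Its minimizers are the laws that have the correct class probabilities on every cell.

Class probabilities on complete vectors leave the margin free [14]. They only force $q_c=u\,p_c$ for some function $u(\mathbf x)$. Agreement on the other cells means that $u\in\mathcal N(p_1,\dots,p_C)$, where
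$$\mathcal N(p_1,\dots,p_m)=\{u\in\mathbb R^X:\ E_1[u\mid A]=\dots=E_m[u\mid A]\text{ for every cell }A\}.$$

**Theorem 4.1.** *Let $d\ge1$ and $m\ge2$. For generic positive measures $p_1,\dots,p_m$ on $X$,*
$$\dim\mathcal N(p_1,\dots,p_m)=\max\{1,\ mN-(m-1)M\}.$$
*In particular, $\mathcal N$ consists of the constants if and only if $d\ge d_{m-1}$.*

For a generic law, the minimizers of the expected discriminative loss therefore form a convex set of dimension
$$\max\{0,\ N-1-(C-1)(M-N)\}.$$
From $d_{C-1}$ features on, missing values make the discriminative posterior identify the entire joint law, although it never scores a feature.

## 5 Examples

### 5.1 A Mechanism That Depends on the Class

Take two classes, two binary features and the uniform law, so that the class is independent of $\mathbf x$. Delete the first feature with probability $1/2$ in class 1, and delete nothing else.

Every law with the correct conditional distribution has expected discriminative loss $\log2\approx0.693$. Now let $q(1\mid\mathbf x)$ be $1/3$ or $3/5$ according to the first feature, and concentrate the margin on the value that gives $3/5$. With $h$ the binary entropy, the expected loss tends to
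$$\tfrac38h(\tfrac13)+\tfrac58h(\tfrac35)\approx0.659 .$$
The discriminative posterior thus prefers a dependence that does not exist. The strict inequality persists for nearby positive mechanisms.

### 5.2 Parameter Counts

For two classes the counts are as follows. The bold entry is optimal among all rules.

| $K$ | $d$ | Generative rule | Selection rule |
|---|---|---|---|
| 2 | 10 | **2,047** | 117,074 |
| 10 | 2 | 199 | **142** |
| 10 | 4 | 19,999 | **19,282** |
| 10 | 5 | **199,999** | 222,102 |

In the first row, Theorem 3.1(a) shows that even the mean of a single feature requires 2,046 parameters.

## 6 Discussion

Discriminative inference saves effort by not modeling the margin, and ignorable inference saves effort by not modeling the mechanism. When values are missing at random, the two savings cannot be combined. Given enough features, the full generative posterior is the smallest consistent rule for conditional inference, and it is essentially the only one of its size.

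The counts concern exact consistency over all laws. They are not bounds on sample size, and they do not apply when a smaller family is known to be correct. How the unavoidable bias decreases as parameters are added remains open.

Theorems 3.1(b), 3.4 and 4.1 need no threshold assumption. Parts (a) and (c) of Theorem 3.1 come within one feature of the best possible range. Part (c) fails for $d<d_C$, because of the selection rule. For $d<d_1$, inverse probability weighting obtains any mean from $C(M-N)+1<C(N-1)$ estimating equations, so the version of (a) for estimating equations fails. We have not settled $d=d_1$ in (a) or $d=d_C$ in (c).

## Appendix A: Proofs

Write $\langle u,v\rangle_c=\sum_{\mathbf x}p_c(\mathbf x)u(\mathbf x)v(\mathbf x)$. By (1), $I_c1=1$ and
$$\langle u,I_cv\rangle_c=\sum_A\pi_c(A)p_c(A)E_c[u\mid A]E_c[v\mid A]=\langle u,v\rangle_c-\sum_{|A|>1}\pi_c(A)\,Q^c_A(u,v). \tag{5}$$
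The one-point cells make $I_c$ positive definite.

We use the values $\pi_c(A)$ with $|A|>1$ as coordinates for mechanisms. The origin $\pi=0$ is the limiting mechanism that deletes nothing, and there $I_c$ is the identity.

The forms $Q^c_A$ are defined on $\mathcal E=\mathbb R^X/\text{constants}$, which has dimension $N-1$.

A *slice* is a cell in which exactly one feature is observed. The cells inside a slice form the same structure with $d-1$ features. Slices that fix different features intersect, which gives the following fact.

**(S)** The slices avoiding a point $\mathbf x$ cover $X\setminus\{\mathbf x\}$, and any two of them either meet or both meet a third.

Finally, $(p,\pi)\mapsto F$ is a diffeomorphism onto the open simplex of dimension $D=CM-1$ (compare [7]). Indeed, for positive $F$ the function $\sum F(c,A)\log q_c(A)$ has negative definite Hessian in $q$ and tends to $-\infty$ at the boundary of the set of laws. It therefore has a unique critical point, which is smooth in $F$. The Lagrange condition is $\sum_{A\ni\mathbf x}F(c,A)/q_c(A)=1$, which says exactly that $F/q$ is a mechanism.

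### A.1 Level Sets Are Large and Flat

**Proof of Proposition 3.2.** Let $\Gamma$ be the level set through $F_0$, and let $\theta_0=\theta(F_0)$. By uniqueness of minimizers, $\Gamma$ is defined by the inequalities $R_F(\theta_0)\le R_F(\theta)$, $\theta\in\Theta$. These are linear in $F$, so $\Gamma$ is convex.

Suppose that $\dim\Gamma<D-k$. Choose a $(k+1)$-dimensional space $T$ of directions in the simplex that meets the direction space of $\Gamma$ only in $0$. For $e$ in a small closed ball of $T$ about $0$, put $\theta_e=\theta(F_0+e)$. Then $\theta_e\ne\theta_0$ whenever $e\ne0$.

Let $\Phi(\theta)$ be the orthogonal projection of $\ell(\theta_0;\cdot)-\ell(\theta;\cdot)$ onto $T$. For $e\neq0$,
$$\langle\Phi(\theta_e),e\rangle=\big[R_{F_0+e}(\theta_0)-R_{F_0+e}(\theta_e)\big]+\big[R_{F_0}(\theta_e)-R_{F_0}(\theta_0)\big]>0 .$$

The points $\theta_e$ form a compact subset of $\mathbb R^k$. Approximate $\Phi$ uniformly on it by a polynomial map $\tilde\Phi:\mathbb R^k\to T$. If the approximation is close enough, then for all small $z\in T$ we have $\langle\tilde\Phi(\theta_e)-z,e\rangle>0$ on the boundary sphere. By Brouwer's theorem, $\tilde\Phi(\theta_e)=z$ for some $e$.

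The image of a polynomial map on $\mathbb R^k$ thus contains a $(k+1)$-dimensional ball, which is impossible. $\square$

### A.2 Unmodeled Directions of the Law Constrain the Mechanism

**Proof of Proposition 3.3.** A direction at $F$ is described by $u_c=\dot p_c/p_c$ and $w=\dot\pi$:
$$\dot F(c,A)=p_c(A)\big(\pi_c(A)E_c[u_c\mid A]+w_c(A)\big).$$
Here $u$ ranges over a space of dimension $CN-1$, and $w$ over one of dimension $C(M-N)$. Since $\sum_{A\ni\mathbf x}w_c(A)=0$, every function $v$ satisfies
$$\sum_A\dot F(c,A)\,E_c[v\mid A]=\langle u_c,I_cv\rangle_c . \tag{6}$$

Let $\Psi(F)=\psi(p)$ be a target with gradient $g$ at $p$, and put $v_c=I_c^{-1}g_c$. By (6), the gradient of $\Psi$ at $F$ is $(c,A)\mapsto E_c[v_c\mid A]$.

Along the straight line from $F$ in a direction $(0,w)$, the law and hence $g$ stay fixed. Differentiating $I_cv_c=g_c$ along this line and using (5) gives
$$\langle u_c,I_c\dot v_c\rangle_c=\sum_{|A|>1}w_c(A)\,Q^c_A(u_c,v_c).$$
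By (6) again, the Hessian of $\Psi$ in the linear coordinates $F$ satisfies
$$\nabla^2\Psi\big[(0,w),(u,w')\big]=\sum_{c}\sum_{|A|>1}w_c(A)\,Q^c_A(u_c,v_c). \tag{7}$$

Let $V$ be the direction space of $\Gamma$, and let $W=\{w:(0,w)\in V\}$. If $\Psi$ is constant on $\Gamma$, its Hessian vanishes on $V\times V$. This holds in the relative interior of $\Gamma$, and hence at $F$ by continuity. By (7), $W$ is orthogonal to $Y$. Therefore
$$D-k\le\dim V=\dim U+\dim W\le\dim U+C(M-N)-\dim Y,$$
which is (4). $\square$

### A.3 Class Probabilities Have the Expected Number of Degrees of Freedom

This problem is akin to generic rigidity and parallel redrawing, where ranks are governed by partitions of the constraints [15, 16]. Here a symmetry between the symbol $*$ and the ordinary values leaves only two possible partitions.

**Proof of Theorem 4.1.** Regard $P=(p_1,\dots,p_m)$ as a linear map $\mathbb R^X\to\mathbb R^m$, now with arbitrary real entries. Put $P(A)=P1_A$, and let $\sigma(z)$ be the sum of the coordinates of $z$. Consider the rational map
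$$\Phi(P)_A=P(A)/\sigma(P(A)).$$
Its derivative is
$$\Phi'(P)[Z]_A=\frac{Z(A)-\sigma(Z(A))\,\Phi(P)_A}{\sigma(P(A))} . \tag{8}$$
The kernel $\mathcal K_P$ consists of the $Z$ such that $Z(A)=t_A(Z)P(A)$ for all $A$, with scalars $t_A(Z)$. For positive $P$, the map $u\mapsto(up_1,\dots,up_m)$ identifies $\mathcal N$ with $\mathcal K_P$. Since $P\in\mathcal K_P$ and $\Phi$ takes values in an affine space of dimension $(m-1)M$,
$$\dim\mathcal K_P\ge\max\{1,\ mN-(m-1)M\}. \tag{9}$$

Write $A\sim B$ if $t_A=t_B$ on $\mathcal K_P$. This says that appending one row to $\Phi'(P)$ does not raise its rank. All entries are rational in $P$, so the equivalence relation is the same for all generic $P$.

The $K+1$ vectors $e_1,\dots,e_K,-\sum_ie_i$ span $\mathbb R^K$ and sum to zero. Every permutation of them is therefore induced by a linear automorphism. Up to sign, the indicators of cells are the tensor products of these vectors. Hence any permutation of the positions, or of the $K+1$ letters in one position, is induced by an automorphism $\gamma$ of $\mathbb R^X$ that permutes the indicators up to sign. Replacing $(P,Z)$ by $(P\gamma,Z\gamma)$ permutes the $t_A$ accordingly. So the generic relation is invariant under all these permutations.

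Suppose that two words $A\sim B$ differ in position $j$. In that position, exchange the letter of $B$ with a third letter, which exists since $K+1\ge3$. This fixes $A$ and sends $B$ to a word $B'$. Thus $B\sim B'$, and these words differ in exactly one position. By symmetry all such pairs are related, and hence all words are related. There are therefore two cases.

*All cells are related.* Then $\mathcal K_P=\mathbb RP$, which has dimension one.

*No two distinct cells are related.* Choose $Z\in\mathcal K_P$ near $P$ with pairwise distinct $t_A(Z)$. Then $\Phi(Z)=\Phi(P)$, and $\Phi$ has constant rank near the generic point $P$. By the rank theorem, $\Phi'(Z)$ and $\Phi'(P)$ have the same image $T$.

By (8), $T$ is then invariant under the operator that multiplies block $A$ by $1/t_A(Z)$. These eigenvalues are distinct, so $T$ is the direct sum of its projections onto the blocks. Each projection has dimension $m-1$, again by (8). Hence $\dim\mathcal K_P=mN-(m-1)M$.

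In both cases (9) is an equality. $\square$

### A.4 A Generic Mechanism Makes Every Target Rigid

Fix one class and drop its index. Call $v\in\mathcal E$ *rigid* if the only $u\in\mathcal E$ with $Q_A(u,v)=0$ for all $A$ is $u=0$.

**Lemma A.1.** *Let $d>d_1$, and let $p$ be a generic positive measure on $X$. For every nonconstant $g$, the function $I^{-1}g$ is rigid for a generic mechanism.*

The difficulty is that $g$ is arbitrary. The first two steps adapt ideas from the global rigidity of frameworks: vertex redundancy [17] and the mod 2 degree argument of Gortler, Healy and Thurston [18].

**Proof.** For positive $v$, the conditions $Q_A(u,v)=0$ say that $u\in\mathcal N(p,vp)$. Apply Theorem 4.1 with $m=2$ inside each slice, which has $d-1\ge d_1$ features. Together with (S), this shows that for generic $p$ a generic $v$ is rigid and satisfies, for every $\mathbf x$,
$$Q_A(u,v)=0\ \text{ for all }A\not\ni\mathbf x\quad\Longrightarrow\quad u\in\mathbb R\,1_{\mathbf x}\ \text{ in }\mathcal E. \tag{10}$$

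*Step 1: a generic $v$ is determined up to sign by its conditional variances.* Let $\Sigma$ be the set of $v$ for which some $v'\ne\pm v$ satisfies $Q_A(v',v')=Q_A(v,v)$ for all $A$. We show that $\Sigma$ is nowhere dense.

Otherwise, being semialgebraic, $\Sigma$ contains a ball of generic points on which $v'$ can be chosen as a smooth function of $v$ [19]. Its derivative $J$ satisfies
$$Q_A(v',Je)=Q_A(v,e)\qquad\text{for all }A\text{ and }e .$$
Since $v$ is rigid, $J$ is invertible. After shrinking the ball we may therefore assume that $v'$ also satisfies (10).

For $e=1_{\mathbf x}$ the right side vanishes whenever $\mathbf x\notin A$. Hence $J1_{\mathbf x}=\epsilon_{\mathbf x}1_{\mathbf x}$ for some scalar $\epsilon_{\mathbf x}$. The only linear relation among the $1_{\mathbf x}$ in $\mathcal E$ is that they sum to zero. So the $\epsilon_{\mathbf x}$ are equal, and $J=\epsilon(v)\,\mathrm{Id}$.

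As $\dim\mathcal E\ge2$, this forces $\epsilon$ to be constant, and $v'=\epsilon v+a$ for a fixed $a$. The form $Q_X$ is positive definite, so the identity $Q_X(v',v')=Q_X(v,v)$ on a ball gives $a=0$ and $\epsilon=\pm1$. This is a contradiction.

*Step 2: some combination of the $Q_A$ has kernel exactly $\mathbb Rv$.* Let $\mathcal L$ be the span of the forms $Q_A$. Rigidity of $v$ says that $L\mapsto L(v,\cdot)$ maps $\mathcal L$ onto $\mathcal E^*$. The pairs $(v,L)$ with $v$ rigid and $L(v,\cdot)=0$ therefore form a vector bundle of total dimension $\dim\mathcal L$.

Let $\nu\ge1$ be the least value of $\dim\ker L$ on this bundle. It is attained on an open set $\mathcal B$, whose projection to $\mathcal E$ is open. Choose $(v,L)\in\mathcal B$ with $v\notin\overline\Sigma$ and $Q_X(v,v)=1$, and put $R=\ker L$.

The derivative of the projection $(v,L)\mapsto L$ has kernel $R\times\{0\}$. Its image thus has codimension $\nu$ in $\mathcal L$. Since the rank of $L$ is constant on $\mathcal B$, every form in this image vanishes on $R\times R$. The restrictions of the $Q_A$ to $R$ therefore span a space of dimension at most $\nu$.

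Consequently, $u\mapsto(Q_A(u,u))_A$ maps the closed $(\nu-1)$-dimensional manifold
$$\{u\in R:\ Q_X(u,u)=1\}/\pm$$
into an affine space of dimension at most $\nu-1$. It is an immersion at $v$, by rigidity. So the dimensions agree, and the map is a local diffeomorphism at $v$.

If $\nu\ge2$, the map is not onto, and its mod 2 degree is zero. Every regular value then has an even number of preimages. By Sard's theorem, points arbitrarily near $v$ belong to $\Sigma$, which is a contradiction. Hence $\nu=1$.

*Step 3: conclusion.* Choose $(v,L_0)\in\mathcal B$ with $Q_X(g,v)\ne0$. By rigidity there is $L_1\in\mathcal L$ with $L_1(v,\cdot)=Q_X(g,\cdot)$. Every form $L_1+tL_0$ satisfies the same equation. It is nondegenerate for large $t$, because $\ker L_0=\mathbb Rv$ and $L_1(v,v)\neq0$.

So for one $L\in\mathcal L$, and hence for generic $L$, the equation $L(v,\cdot)=Q_X(g,\cdot)$ has a unique solution and that solution is rigid. By (5), $I^{-1}g$ is the solution for
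$$L=Q_X-\sum_{|A|>1}\pi(A)Q_A .$$
As the mechanism varies, these forms fill an open subset of $\mathcal L$. $\square$

### A.5 Ignorability Forces the Logarithm

The proof uses Savage's representation of proper scores [20]. It is related to the characterizations of entropy by a branching property [21].

**Proof of Theorem 3.4.** For sufficiency, note that by (1) the numbers $\pi_c(A)q(A\mid c)$ form a distribution over cells. Gibbs' inequality in each class, and propriety of $s$, then show that (3) is ignorable.

For necessity, extend $\ell$ to all positive arrays $p$ by homogeneity of degree zero. Ignorability passes to limits of mechanisms, so we allow zero probabilities in $\pi$. Put
$$S^\pi(p)_{c,\mathbf x}=\sum_{A\ni\mathbf x}\pi_c(A)\,\ell(p;c,A),\qquad H^\pi(p)=\langle p,S^\pi(p)\rangle .$$
Ignorability gives
$$\langle S^\pi(p'),p'-p\rangle\le H^\pi(p')-H^\pi(p)\le\langle S^\pi(p),p'-p\rangle .$$
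By continuity, it follows that
$$\nabla H^\pi=S^\pi . \tag{11}$$
Property (11) is linear in $\ell$. It holds for $-b_c\log p(A\mid c)$ with any real $b_c$, and for losses that do not depend on $p$.

Let $\pi$ report $A$ whenever the class is $c$ and $\mathbf x\in A$, and delete nothing otherwise. Put $G_{c,A}=H^\pi-H^0$. By (11), its derivative in $p_c(\mathbf x)$ for $\mathbf x\in A$ is
$$\ell(p;c,A)-\ell(p;c,\mathbf x),$$
and its other partial derivatives vanish. So $G_{c,A}$ and its derivatives depend only on the restriction of $p_c$ to $A$. The same is then true of $\ell(p;c,\mathbf x)-\ell(p;c,\mathbf y)$ for $\mathbf x,\mathbf y\in A$.

Let $\mathbf x,\mathbf y,\mathbf z$ be distinct. By (S), a chain of slices avoiding $\mathbf z$ joins $\mathbf x$ to $\mathbf y$. Hence $\ell(p;c,\mathbf x)-\ell(p;c,\mathbf y)$ depends neither on $p_c(\mathbf z)$ nor on the other classes. Since $\mathbf z$ was arbitrary, homogeneity shows that this difference is a continuous function $f_{\mathbf{xy}}$ of the ratio $p_c(\mathbf x)/p_c(\mathbf y)$.

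These functions satisfy Pexider's equation
$$f_{\mathbf{xz}}(tt')=f_{\mathbf{xy}}(t)+f_{\mathbf{yz}}(t')\qquad(t,t'>0).$$
So each is $-b_c\log t$ plus a constant, with a common $b_c$. Thus, for some functions $s_c$,
$$\ell(p;c,\mathbf x)=s_c(p)-b_c\log p(\mathbf x\mid c)+\kappa(c,\mathbf x).$$

Subtract $-b_c\log p(A\mid c)$ from the loss of every record, and $\kappa(c,\mathbf x)$ from the loss of every complete record. The remainder $\ell'$ satisfies (11) and equals $s_c(p)$ on complete records.

For $\ell'$, the function $H^0$ has equal partial derivatives within each class. It therefore depends only on the class totals, and so does $s_c$. Likewise, $G_{c,A}$ for $\ell'$ depends only on $p_c(A)$. Being homogeneous of degree one, it is linear. Hence $\ell'(p;c,A)-s_c(p)$ is a constant, and $\ell$ has the form (3).

Finally, varying only the class frequencies shows that $s$ is proper. Varying only $q(\cdot\mid c)$ shows that $b_c\ge0$. $\square$

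### A.6 The Smallest Rule Is Generative

We now prove Theorem 3.1. Throughout, $\Gamma$ is the level set of $\theta$ through the chosen $F$, so that (4) applies.

**Part (a).** The condition on the gradient is open, so it holds at a law for which every $p_c$ is generic. By Lemma A.1, choose the mechanism so that $I_c^{-1}g_c$ is rigid for each of the $m$ classes.

The map $u\mapsto(Q^c_A(u_c,I_c^{-1}g_c))_{c,A}$ then vanishes only if $u_c$ is constant for these classes. Its kernel has dimension at most $CN-1-m(N-1)$. This bounds $\dim U-\dim Y$, and (4) gives $k\ge m(N-1)$.

The argument also works for $C=1$. It uses axiom 3 only to ensure that $\psi$ is constant on this one level set.

**Part (b).** The rules of Section 2.3 attain the bound, so we prove the inequality.

The conditional distribution is constant on $\Gamma$. Every $u\in U$ therefore has $u_1=\dots=u_C$. This common function has mean zero, so we regard $U$ as a subspace of $\mathcal E$.

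Fix nonzero numbers $\lambda_c$ with sum zero. For each $r\in\mathbb R^X$, the target
$$q\mapsto\sum_{c,\mathbf x}\lambda_c\,r(\mathbf x)\log q(c,\mathbf x)$$
depends only on the conditional distribution. Its gradient at $p$ is $g_c=\lambda_cr/p_c$. After block $c$ is divided by $\lambda_c$, the space $Y$ thus contains all the vectors
$$y_\pi(u,r)=\big(Q^c_A(u,\,I_c^{-1}(r/p_c))\big)_{c,\ |A|>1},\qquad u\in U,\ r\in\mathbb R^X .$$
These are rational in $\pi$, and at $\pi=0$
$$y_0(u,r)_{c,A}=\sum_{\mathbf x\in A}r(\mathbf x)\big(u(\mathbf x)-E_c[u\mid A]\big). \tag{12}$$

For positive $r$, the kernel of $y_0(\cdot,r)$ is $\mathcal N(p_1,\dots,p_C,r)$ modulo constants. Take $(p,r)$ generic. By Theorem 4.1 with $m=C+1$, this kernel has dimension
$$\delta=\max\{0,\ (C+1)N-CM-1\}.$$
For a generic mechanism the kernel is no larger. So $\dim U-\dim Y\le\delta$, and (4) gives
$$k\ge CN-1-\delta=\min\{CN-1,\ CM-N\}.$$

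**Part (c).** Fix a generic pair $(p,r)$ with $r$ positive. Call a nonzero complex subspace $U'\subseteq\mathcal E\otimes\mathbb C$ *tight at $\pi$* if the vectors $y_\pi(u,r')$, for $u\in U'$ and arbitrary $r'$, span a space of dimension at most $\dim U'$.

*No subspace is tight at $\pi=0$.* Since $d-1\ge d_C$, Theorem 4.1 with $m=C+1$ applies inside every slice. With (S), it shows that $y_0(\cdot,r)$ is injective. It also shows that $y_0(u,r)$ can vanish on all cells avoiding $\mathbf x$ only if $u$ is a multiple of $1_{\mathbf x}$.

Suppose that $U'$ is tight. By injectivity, the span in the definition equals $y_0(U',r)$. For $u\in U'$, the vector $y_0(u,1_{\mathbf x})$ lies in this span and vanishes on cells avoiding $\mathbf x$. Hence, for some scalar $\epsilon$,
$$y_0(u,1_{\mathbf x})=\epsilon\,y_0(1_{\mathbf x},r)\qquad\text{with }\epsilon1_{\mathbf x}\in U'. \tag{13}$$
For $u\ne0$, the entry $(1,X)$ of the left side is $u(\mathbf x)-E_1u$, which is nonzero for some $\mathbf x$. So $1_{\mathbf x}\in U'$ for that $\mathbf x$.

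Now apply (13) to $u=1_{\mathbf x}$ at a point $\mathbf z\ne\mathbf x$:
$$y_0(1_{\mathbf x},1_{\mathbf z})=\epsilon\,y_0(1_{\mathbf z},r).$$
The entry $(1,X)$ shows that $\epsilon\ne0$. Let $A$ be a slice containing $\mathbf z$ but not $\mathbf x$. By (12), the entry $(1,A)$ is zero on the left. On the right it is
$$\epsilon\,\big(r(\mathbf z)-r(A)\,p_1(\mathbf z)/p_1(A)\big),$$
which is nonzero for generic $r$. This is a contradiction.

*The minimizer does not depend on the mechanism.* Where the $I_c$ are invertible, tightness is a closed algebraic condition on $(\pi,U')$. Complex Grassmannians are projective, so the set of $\pi$ admitting a tight subspace is also Zariski closed. It does not contain $0$. Hence a generic mechanism admits no tight subspace.

Since $k=CN-1$, inequality (4) gives $\dim Y\le\dim U$. At a generic mechanism we must therefore have $U=0$. Then $\Gamma$ lies in the convex set
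$$\Lambda_p=\{\pi'p:\ \pi'\text{ a mechanism}\}.$$
By Proposition 3.2, $\dim\Gamma\ge C(M-N)=\dim\Lambda_p$, so $\Gamma$ has nonempty interior in $\Lambda_p$. Distinct level sets are disjoint. Thus, for our fixed $p$, the minimizer takes only countably many values at generic mechanisms.

A segment from a generic mechanism to any other mechanism contains only finitely many nongeneric points. On such a segment $\theta$ is continuous and takes countably many values, so it is constant. Hence $\theta$ is constant on $\Lambda_p$ for generic $p$, and by continuity for every $p$. Write $\theta(F)=\vartheta(p)$.

*The loss has the form (3).* The loss $\ell(\vartheta(q);c,A)$ is continuous and ignorable, so Theorem 3.4 applies.

Suppose that some $b_c$ is zero, or that $s$ is not strictly proper. Then there are laws $q\neq p$ with equal expected loss under $p$ that differ only within class $c$, or only in their class frequencies. Axiom 2 gives $\vartheta(q)=\vartheta(p)$. But these laws have different conditional distributions, which contradicts axiom 3.

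So every $b_c$ is positive and $s$ is strictly proper. It follows that $p$ is the only minimizer of the expectation of (3), and hence $\vartheta$ is injective. $\square$

### A.7 Comparing Two Models Costs as Much as the Margin

**Proof of Corollary 3.5.** Put $f_c(\mathbf x)=\log\frac{q_1(c\mid\mathbf x)}{q_2(c\mid\mathbf x)}$. The difference of the two divergences is $\sum_{c,\mathbf x} p(c,\mathbf x)f_c(\mathbf x)$.

At a point where the models differ, $f_c$ is positive for one class and negative for another. Choose a generic positive margin $\mu$ with most of its mass at that point. Then the vector $(E_\mu f_c)_c$ has entries of both signs.

The hyperplane $\sum_c\eta_cE_\mu f_c=0$ therefore contains a relatively open set of positive vectors $\eta$. By the rank assumption, we can choose one of them, with sum one, for which $g=\sum_c\eta_cf_c$ is not identically zero. Since $E_\mu g=0$, the function $g$ is nonconstant.

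Restrict the rule to laws $\eta_c\,\mu'(\mathbf x)$ and to class-blind mechanisms. It becomes a rule for one class, with loss $\sum_c\eta_c\,\ell(\theta;c,A)$, whose minimizer determines the sign of $\psi(\mu')=E_{\mu'}g$.

Since $\psi(\mu)=0$, the target $\psi$ vanishes on the level set through any record distribution arising from $\mu$. The proof of Theorem 3.1(a) with $C=1$ now gives $k\ge N-1$. $\square$
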